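# A Projection-Free Separable Piecewise Linear Learning Algorithm with Logarithmically Many Pieces for Convex Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable piecewise linear approximations are attractive in stochastic fleet and container management because their subproblems remain linear or network programs. Zhou, Zhuo, Chen, and Tao gave an almost sure convergence theorem for one such method, SPELL. Their theorem uses Euclidean projection steps and provides no rate. We propose a rescaled variant, R-SPELL, which uses no projections. Each iteration draws one sample and solves one separable subproblem with $m\ge2$ linear pieces per variable. Consider a continuous convex expected cost on a compact convex subset of $\mathbb R^n$ of diameter at most $D$, with unbiased subgradients of second moment at most $G^2$. Under the usual diminishing step sizes, the iterates converge almost surely to an optimal solution, even for $m=2$. Under an explicit schedule, the average of $N$ iterates has expected error at most $9(8n)^{1/(4m-6)}GD/\sqrt N$. Thus about $\frac14\log_2n$ pieces give the optimal dimension-free rate. We also prove a converse for deterministic methods that access the feasible set only through $m$-piece subproblems and evaluate the recourse only at feasible points: no guarantee valid for all $N$ can have a factor smaller than $n^{1/(4m+8)}/150$. For this class, order $\log n$ pieces are necessary and sufficient for the dimension-free rate.

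## 1. Introduction

Trade imbalances leave empty containers in ports that do not need them. A carrier must move these containers weeks before it knows demand, supply, and spare vessel capacity. The resulting empty container repositioning (ECR) problem is commonly modelled as a two-stage stochastic program on a time-space network [1, 2]. Its first stage has a large number of variables, and its expected recourse cost is available only through samples.

### 1.1. Motivation

A standard approach replaces the expected recourse cost by a separable convex piecewise linear function. An arc cost with $m$ pieces is equivalent to $m$ parallel arcs, so a network problem remains a network problem, and $m$ determines its size.

The SPELL algorithm of Zhou et al. [1] starts from such a function and corrects it by linear terms learned from sampled subgradients. Theorem 1 of [1] asserts almost sure convergence under uniformly bounded subgradients and a separation condition on the slopes of the approximation. Whenever the iterate stalls, however, SPELL switches to projected subgradient steps. Each projection is a quadratic program, which the piecewise linear approximation was meant to avoid.

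We address two questions. Can piecewise linear subproblems of fixed size give exact convergence on their own? If so, how many pieces are needed to match the rate of projected methods?

### 1.2. Literature Review

The related work falls into three groups.

The first group learns approximations of the recourse function. SHAPE [3] converges with strongly convex approximations. The piecewise linear methods of Powell et al. [4] are proved to converge for separable objectives with integer breakpoints. Zhou et al. [5] combine piecewise linear learning with projections for general problems. They state that the projections can be omitted for network recourse when the initial function is suitably constructed.

The second group solves deterministic convex problems by sequences of piecewise linear ones [6–8]. In particular, two-segment approximations appear in Meyer [6], and scaled grids in Hochbaum and Shanthikumar [7]. These techniques can compute a projection, at the cost of an inner sequence of subproblems.

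The third group replaces projections by linear minimization, which is the case $m=1$. The benchmark is the error $O(GD/\sqrt N)$ of projected stochastic subgradients, whose order is optimal [9, 10]. Linear minimization attains this rate when subgradients can be evaluated outside the feasible set [11, 12], where a recourse problem need not be solvable. With feasible evaluations only, online Frank–Wolfe gives the dimension-free rate $N^{-1/4}$ [13]. Faster rates with dimension-dependent constants are known for polytopes [14] and for exact subgradients [15]. Weibel et al. [16] and Sinha [17] recently proved that the regret exponent of online Frank–Wolfe cannot be improved in high dimension with a constant number of linear minimizations per round.

The closest works are [1, 5] for our algorithm and [16] for our lower bound. We use the following known ideas.

- Correcting an auxiliary point by a subproblem's subgradient comes from the hybrid extragradient method [18]. The choice of centre follows its accelerated version [19].
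- Infeasible auxiliary points paired with feasible decisions appear in [20].
- Our hard instance is a chain of vertices, each a shared orthogonal walk plus a private direction, as in [16]. It is built by a resisting oracle in the sense of [9].

The new ingredients are an $m$-piece approximation satisfying the relative error inequality of Lemma 1, and a construction that hides the chain from arbitrary $m$-piece subproblems (Lemmas 4 and 5). We know of no earlier bounds describing the attainable rate as a function of the number of pieces.

### 1.3. Contribution

Our contributions are threefold. All concern continuous convex costs on compact convex sets, with unbiased subgradients of bounded second moment.

First, we modify SPELL so that the conclusion of its convergence theorem holds without projection steps, the slope separation assumption, or uniformly bounded subgradients. Two pieces per variable suffice, and the recourse need not be separable or have network structure.

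Second, we bound the expected error of the averaged iterate by $9(8n)^{1/(4m-6)}GD/\sqrt N$. The number of pieces does not depend on the accuracy. With eight pieces, the bound is at most $18GD/\sqrt N$ for every problem with up to a million first-stage variables.

Third, we show that the exponent, which is asymptotic to $1/(4m)$, cannot be improved to leading order. This holds for all deterministic methods that see the feasible set only through $m$-piece subproblems and sample only at feasible points, however they place their breakpoints.

Section 2 formulates the problem, Section 3 describes the algorithm, and Section 4 states the results. Section 5 concludes. The two theorems are proved in the appendices.

## 2. Problem Formulation

### 2.1. Two-Stage Stochastic Model

We consider

$$
f^*=\min_{x\in X}f(x),\qquad f(x)=\langle c,x\rangle+E_\omega\,Q(x,\omega),\tag{1}
$$

where $Q(x,\omega)$ is the optimal second-stage cost in scenario $\omega$. Let $X^*$ be the set of minimizers. In the ECR model, $x$ collects the first-stage container flows, and $X$ is given by balance and capacity constraints. As in the theorem of [1], the variables are continuous. All norms are Euclidean.

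Let $\mathcal H_k$ be the history before the $k$th sample is drawn. Solving the sampled recourse problem at $x^k\in X$ gives a vector $g^k$, equal to $c$ plus a recourse subgradient. We assume the following, with $G,D>0$.

- **(A1)** $X\subset\mathbb R^n$ is nonempty, compact, and convex, with diameter at most $D$.
- **(A2)** $f$ is convex and continuous on $X$.
- **(A3)** $E[\|g^k\|^2\mid\mathcal H_k]\le G^2$, and $f(u)\ge f(x^k)+\langle E[g^k\mid\mathcal H_k],u-x^k\rangle$ for all $u\in X$.

### 2.2. Piecewise Linear Subproblem

An *$m$-piece function* is a function $\Phi(x)=\sum_i\Phi_i(x_i)$ in which each $\Phi_i:\mathbb R\to\mathbb R$ is a maximum of at most $m$ affine functions. Solving the *subproblem* for $\Phi$ means finding $x\in X$ and $q$ such that

$$
q\in\partial\Phi(x),\qquad \langle q,u-x\rangle\ge0\quad\text{for all }u\in X.\tag{2}
$$

Such a vector $q$ exists exactly when $x$ minimizes $\Phi$ over $X$. The analysis of SPELL uses the same inequality [1, equation (A.3)].

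If $X$ is a polytope, the subproblem is a linear program, and its dual solution supplies $q$. If $X$ is a network flow polytope, it is a minimum cost flow problem with at most $mn$ arcs. We allow any measurable selection among the solutions of (2).

## 3. Solving Methodology

Suppose that $X$ is a polytope and that a piecewise linear approximation is changed only by linear terms. The basic solutions of the subproblems then lie in one fixed finite set, which need not meet $X^*$. We therefore move and rescale the breakpoints while keeping their number fixed.

Fix $m\ge2$ and put

$$
\theta=(8n)^{-1/(2m-3)}.\tag{3}
$$

Let $\beta_j=\theta^j$ for $0\le j\le m-2$, and let $\beta_{-1}=\infty$ and $\beta_{m-1}=\beta_m=0$. Define $\varphi$ as the even convex function with $\varphi(0)=0$ whose slope on $(\beta_{j+1},\beta_{j-1})$ is $\beta_j$, for each even $j$ with $0\le j\le m-1$. For example, $\varphi(t)=|t|$ when $m=2$, and $\varphi(t)=\max\{|t|-\theta,0\}$ when $m=3$.

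**Proposition 1.** *The function $\varphi$ has $m$ pieces. Let $\sigma\in\partial\varphi(t)$, and let $M$ and $\mu$ be the larger and the smaller of $|t|$ and $|\sigma|$. Then $\sigma t\ge0$, and at least one of the following holds:*

$$
\text{(i) }\ \mu\ge\theta M;\qquad \text{(ii) }\ M\le\theta^{m-2};\qquad \text{(iii) }\ |\sigma|=1\text{ and }|t|>1/\theta.
$$

*Proof.* There are $\lceil m/2\rceil$ pieces on each half-line. The two innermost pieces merge exactly when $m$ is odd, so there are $m$ in total. Since $\varphi$ is even and convex, $\sigma t\ge0$, and we may take $t,\sigma\ge0$.

In this quadrant the graph of $\partial\varphi$ consists of segments indexed by $j=0,\dots,m-1$. On segment $j$, one coordinate equals $\beta_j$ and the other lies between $\beta_{j+1}$ and $\beta_{j-1}$. The fixed coordinate is $\sigma$ for even $j$ and $t$ for odd $j$.

Suppose that (iii) fails. If $j=m-1$, or if $j=m-2$ and the other coordinate is at most $\beta_j$, then (ii) holds. In every remaining case the other coordinate lies in $[\theta\beta_j,\beta_j/\theta]$, which gives (i). ∎

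**Algorithm R-SPELL.** Choose $x^0\in X$ and set $z^0=x^0$. For $k=0,1,\dots$, with an $\mathcal H_k$-measurable step size $\alpha_k>0$, perform the following steps.

*Step 1.* Sample $g^k$ at $x^k$ and set $r^k=z^k-\alpha_kg^k-x^k$. If $r^k=0$, set $x^{k+1}=x^k$ and $q^k=0$, and go to Step 4.

*Step 2.* With centre $y^k=x^k+\theta r^k$ and scale $W_k=2\theta\|r^k\|$, form the $m$-piece function

$$
\Phi^k(x)=W_k^2\sum_{i=1}^n\varphi\Big(\frac{x_i-y^k_i}{W_k}\Big)-\theta(1-\theta)\langle r^k,x\rangle.\tag{4}
$$

*Step 3.* Solve (2) for $\Phi^k$, obtaining $x^{k+1}$ and $q^k$.

*Step 4.* Set $z^{k+1}=x^k+r^k+q^k/2$.

The auxiliary point $z^k$ may be infeasible, but the recourse problem is solved only at the feasible points $x^k$.

**Differences between SPELL and R-SPELL.** SPELL adds $\alpha_k(g^k-\hat q^k)$ to the linear coefficient of its approximation, where $\hat q^k$ is the approximation's own subgradient. By Steps 1 and 4, the linear coefficient $\bar g^k=-\theta(1-\theta)r^k$ in (4) obeys

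$$
\bar g^{k+1}=\bar g^k+\theta(1-\theta)\big(\alpha_{k+1}g^{k+1}-\tfrac12q^k+x^{k+1}-x^k\big).
$$

Thus R-SPELL also learns from the difference between a sampled slope and a model slope. It weights them differently, adds a displacement term, and lets the learned vector determine the centre and scale of the breakpoints. The first-stage cost $c$ enters through $g^k$. No stall detector or inner loop is needed.

## 4. Convergence Performance Analysis

### 4.1. Convergence and Rate

Write $\bar x^N=\frac1N\sum_{k=0}^{N-1}x^k$.

**Theorem 1.** *Assume (A1)–(A3), and run R-SPELL with any $m\ge2$.*

*(a) If $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$ almost surely, then $x^k$ converges almost surely to a point of $X^*$. If the steps are also nonincreasing, then $f(\bar x^N)-f^*=o(1/(N\alpha_N))$ almost surely.*

*(b) If instead $\alpha_k=\dfrac{D\sqrt\theta}{4G\sqrt{k+12/\theta}}$, then for every $N\ge1$,*

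$$
E f(\bar x^N)-f^*\le 9\,(8n)^{1/(4m-6)}\,\frac{GD}{\sqrt N}.\tag{5}
$$

*In particular, the error is at most $18GD/\sqrt N$ whenever $m\ge(9+\log_2n)/4$.*

The condition $\sum_k\alpha_k=\infty$ is not printed among the assumptions of [1], but the last part of that proof also needs it.

### 4.2. The Number of Pieces

An *$m$-piece method* is given $n$, $G$, $D$, and a point $x^0\in X$. It obtains further information by two kinds of calls.

- It may submit any $m$-piece function and receive a solution $(x,q)$ of (2).
- It may submit a point and receive, for a fresh scenario, the total cost and a subgradient satisfying (A3).

Its choices are deterministic functions of the previous answers, with unlimited memory and computation. On every instance satisfying (A1)–(A3), and for all valid answers, it must stop after finitely many calls, and its submitted points and its output must lie in $X$. R-SPELL, stopped after $N$ iterations, is such a method.

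**Theorem 2.** *Let $m\ge2$, $N\ge2$, and $n\ge17N^{m+2}$. For every $m$-piece method that solves at most $N$ subproblems, there are a single-scenario two-stage linear program satisfying (A1)–(A3) and valid answers for which the output $\hat x$ satisfies*

$$
f(\hat x)-f^*\ge\frac{GD}{100\,N^{1/4}}.
$$

*This holds regardless of the number of recourse evaluations.*

Let $C(n,m)$ be the infimum of the constants $C$ with the following property: for every $N\ge1$, some $m$-piece method making at most $N$ calls of each kind has expected error at most $CGD/\sqrt N$ on all instances in dimension $n$.

**Corollary 1.** *For all $n\ge1$ and $m\ge2$,*

$$
\frac1{150}\,n^{1/(4m+8)}\le C(n,m)\le9\,(8n)^{1/(4m-6)}.
$$

*Hence $C(n,m(n))$ stays bounded as $n\to\infty$ if and only if $m(n)=\Omega(\log n)$. The two bounds agree up to an absolute factor whenever $m\ge\sqrt{\log n}$.*

*Proof.* The upper bound is (5). For the lower bound, put $\eta=(n/17)^{1/(m+2)}$, so that $n^{1/(4m+8)}\le1.2\,\eta^{1/4}$. If $\eta\ge2$, Theorem 2 with $N=\lfloor\eta\rfloor\ge2\eta/3$ gives $C(n,m)\ge N^{1/4}/100\ge0.009\,\eta^{1/4}$, which suffices.

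If $\eta<2$, the claimed lower bound is below $1/8$. Take $N=1$, $X=[0,D]\times\{0\}^{n-1}$, $c=0$, and $Q(x,\omega)=\pm\omega Gx_1$, with $\omega$ uniform on $\{0,1\}$. When $\omega=0$, both signs lead to the same output, and its two errors sum to $GD/2$. Hence $C(n,m)\ge1/8$.

The last assertion holds because the two exponents differ by at most $2/m^2$. ∎

## 5. Conclusion

Under (A1)–(A3), separable piecewise linear learning converges exactly without projections, provided the breakpoints are recentred and rescaled. Two pieces per variable suffice for convergence. Order $\log n$ pieces suffice for the optimal dimension-free rate, and no deterministic $m$-piece method attains that rate with asymptotically fewer.

The lower bound does not cover methods that randomize their breakpoints or use an explicit description of $X$, such as a known network. Whether these can use fewer pieces remains open, as does the exact exponent for small $m$. We have not tested R-SPELL numerically.

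## Appendix

## A. Convergence Theorem of R-SPELL

The proof of Theorem 1 uses a martingale convergence theorem and three lemmas.

**Robbins–Siegmund theorem** [21]. *Let $V_k$, $P_k$, and $R_k$ be nonnegative $\mathcal H_k$-measurable random variables with $E[V_{k+1}\mid\mathcal H_k]\le V_k-P_k+R_k$ and $\sum_kR_k<\infty$ almost surely. Then, almost surely, $V_k$ has a finite limit and $\sum_kP_k<\infty$.*

For $u\in X$, define

$$
e_k=\|z^k-x^k\|^2,\qquad V_k(u)=\|z^k-u\|^2+e_k.
$$

Fix $k$ and abbreviate $r=r^k$, $q=q^k$, $\rho=\|r\|$, and $\tilde z=x^k+r$. When $r\ne0$, put

$$
d=x^{k+1}-y^k,\qquad\sigma=q+\theta(1-\theta)r.
$$

By (2) and (4), $\sigma_i/W_k\in\partial\varphi(d_i/W_k)$ for each $i$.

**Lemma 1.** *If $r\neq0$, then*

$$
\|d\|^2+\|\sigma\|^2-\frac2\theta\langle\sigma,d\rangle\le\frac\theta2\rho^2.
$$

*Proof.* Let $M_i$ and $\mu_i$ be the larger and the smaller of $|d_i|$ and $|\sigma_i|$. Put $b=\theta^{m-2}W_k=2\theta^{m-1}\rho$. By (3), $nb^2=\theta\rho^2/2$. By Proposition 1, $\sigma_id_i=M_i\mu_i$, and each coordinate is of at least one of the following types:

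$$
\text{(i) }\ \mu_i\ge\theta M_i;\qquad\text{(ii) }\ M_i\le b;\qquad\text{(iii) }\ \mu_i=2\theta\rho\text{ and }M_i>2\rho.
$$

We first exclude type (iii). Taking $u=x^k$ in (2) gives $\sum_iE_i\le0$, where

$$
E_i=\big(\sigma_i-\theta(1-\theta)r_i\big)(d_i+\theta r_i)
=\sigma_id_i+\theta r_i\big(\sigma_i-(1-\theta)d_i\big)-\theta^2(1-\theta)r_i^2.
$$

Since $\sigma_id_i\ge0$, we have $|\sigma_i-(1-\theta)d_i|\le M_i$. Therefore

$$
E_i\ge M_i\mu_i-\theta|r_i|M_i-\theta r_i^2.
$$

For types (i) and (ii), $M_i\mu_i\ge\theta(M_i^2-b^2)$. Together with $M_i^2-|r_i|M_i\ge-r_i^2/4$, this gives $E_i\ge-\theta(b^2+\frac54r_i^2)$. For type (iii), the bound $|r_i|\le\rho$ gives $E_i>2\theta\rho^2-\theta r_i^2$. A single coordinate of type (iii) would thus imply

$$
\sum_iE_i>\theta\Big(2\rho^2-\tfrac54\rho^2-nb^2\Big)>0,
$$

which is a contradiction.

Finally, $M_i^2+\mu_i^2-2M_i\mu_i/\theta$ is at most $0$ for type (i), and at most $(M_i-\mu_i)^2\le b^2$ for type (ii). Summing over $i$ proves the lemma. ∎

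**Lemma 2.** *For every $u\in X$,*

$$
V_{k+1}(u)\le\|\tilde z-u\|^2+(1-\theta/2)\rho^2.
$$

*Proof.* If $r=0$, both sides equal $\|x^k-u\|^2$. Otherwise, apply (2) at the feasible point $(1-\theta)x^k+\theta v$, where $v\in X$. Since $y^k=(1-\theta)x^k+\theta\tilde z$, we obtain

$$
\langle q,\tilde z-v\rangle\le-\langle q,d\rangle/\theta.
$$

Use this with $v=u$ and with $v=x^{k+1}$. As $z^{k+1}=\tilde z+q/2$,

$$
V_{k+1}(u)\le\|\tilde z-u\|^2+\|\tilde z-x^{k+1}\|^2-\frac2\theta\langle q,d\rangle+\frac12\|q\|^2.
$$

We have $\tilde z-x^{k+1}=(1-\theta)r-d$ and $q=\sigma-\theta(1-\theta)r$. Hence

$$
\begin{aligned}
\|\tilde z-x^{k+1}\|^2&=(1-\theta)^2\rho^2-2(1-\theta)\langle r,d\rangle+\|d\|^2,\\
-\tfrac2\theta\langle q,d\rangle&=-\tfrac2\theta\langle\sigma,d\rangle+2(1-\theta)\langle r,d\rangle,\\
\tfrac12\|q\|^2&\le\|\sigma\|^2+\theta^2(1-\theta)^2\rho^2.
\end{aligned}
$$

The terms in $\langle r,d\rangle$ cancel. Lemma 1 and the inequality $(1-\theta)^2(1+\theta^2)\le1-\theta$ complete the proof. ∎

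**Lemma 3.** *For every $u\in X$,*

$$
V_{k+1}(u)\le V_k(u)-2\alpha_k\langle g^k,x^k-u\rangle-\frac\theta8e_k+\frac{16}\theta\alpha_k^2\|g^k\|^2.\tag{6}
$$

*Proof.* Write $v=\alpha_kg^k$, so that $z^k=\tilde z+v$. Expanding $V_k(u)$ gives

$$
\|\tilde z-u\|^2+\rho^2=V_k(u)-2\langle v,x^k-u\rangle-4\langle v,r\rangle-2\|v\|^2.
$$

Insert this in Lemma 2, and use

$$
-4\langle v,r\rangle\le\frac\theta4\rho^2+\frac{16}\theta\|v\|^2,\qquad
\frac\theta8e_k=\frac\theta8\|r+v\|^2\le\frac\theta4\rho^2+2\|v\|^2.\qquad∎
$$

**Proof of Theorem 1.** (a) For $u\in X^*$, (6) and (A3) give

$$
E[V_{k+1}(u)\mid\mathcal H_k]\le V_k(u)-2\alpha_k\big(f(x^k)-f^*\big)-\frac\theta8e_k+\frac{16G^2}\theta\alpha_k^2.
$$

Apply the Robbins–Siegmund theorem for each $u$ in a countable dense subset of $X^*$. With probability one, all these sequences $V_k(u)$ converge, $e_k\to0$, and

$$
\sum_k\alpha_k\big(f(x^k)-f^*\big)<\infty.\tag{7}
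$$

On this event, $\|x^k-u\|$ converges for each such $u$, and by density for every $u\in X^*$. Since $\sum_k\alpha_k=\infty$, (7) gives $\liminf_kf(x^k)=f^*$. By compactness and continuity, a subsequence of $x^k$ tends to some $x^*\in X^*$. The convergent sequence $\|x^k-x^*\|$ therefore has limit zero.

For nonincreasing steps, (7) and Kronecker's lemma give $\alpha_N\sum_{k<N}(f(x^k)-f^*)\to0$. The assertion about $\bar x^N$ follows by convexity.

(b) We have $e_0=0$ and $V_k(u)\le2D^2+3e_k$. Since $1-\sqrt{1-t}\le t/(2-t)$ on $[0,1]$, for $k\ge1$ we also have

$$
0\le1-\frac{\alpha_k}{\alpha_{k-1}}\le\frac1{2(k+12/\theta)-1}\le\frac\theta{24}.
$$

Summation by parts now yields

$$
\sum_{k<N}\frac{V_k(u)-V_{k+1}(u)}{\alpha_k}\le\frac{2D^2}{\alpha_{N-1}}+\frac\theta8\sum_{k<N}\frac{e_k}{\alpha_k}.
$$

Divide (6) by $2\alpha_k$ and sum. The terms in $e_k$ cancel, leaving

$$
\sum_{k<N}\langle g^k,x^k-u\rangle\le\frac{D^2}{\alpha_{N-1}}+\frac8\theta\sum_{k<N}\alpha_k\|g^k\|^2.
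$$

Take $u\in X^*$ and expectations. By (A3), convexity, and $\sum_{k<N}(k+12/\theta)^{-1/2}\le2\sqrt N$,

$$
Ef(\bar x^N)-f^*\le\frac{4GD}{\sqrt{\theta N}}\Big(1+\sqrt{1+\frac{12}{\theta N}}\Big).
$$

If $\theta N\ge81$, the right side is at most $9GD/\sqrt{\theta N}$. If $\theta N<81$, the same bound follows from $f(x^k)-f^*\le GD$, which is a consequence of (A1) and (A3). Substituting (3) gives (5). ∎

## B. Lower Bound on the Number of Pieces

Fix $m$ and $N\ge2$, and put

$$
S=8N^{m+1},\qquad\tau=28/\sqrt N.
$$

Call an $m$-piece function $B=\sum_iB_i$ *normalized* if $B_i\ge0$ and $B_i(0)=0$ for every $i$. By convexity, $B(\lambda v)\ge\lambda B(v)$ for $\lambda\ge1$. In particular, $B$ is nondecreasing along rays from the origin.

We need three lemmas. The first finds a long vector that costs no more than a short one. The second extends this comparison to a subproblem that chooses its own step length. The third supplies the objective function.

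**Lemma 4.** *Let $B$ be a normalized $m$-piece function on $\mathbb R^S$, let $U\subset\mathbb R^S$ be a subspace of codimension at most $N$, and let $\rho>0$. There are $a,w\in U$ with*

$$
\|a\|=\rho,\qquad\|w\|=7\rho/\sqrt N,\qquad B(a)\le B(w).
$$

*Proof.* Put $K=2N\ge N+2$ and $\ell=\lceil m/2\rceil$, and define

$$
b_j=\rho N^{1-j}/\sqrt K,\qquad n_j=3KN^{2j-1}.
$$

Each $B_i$ has fewer than $2\ell$ breakpoints. It is therefore affine on one of the $2\ell$ disjoint intervals $\pm(b_{j+1},b_j)$, $1\le j\le\ell$. Since

$$
\sum_{j=1}^{\ell}n_j\le4KN^{2\ell-1}\le S,
$$

some index $j$ serves a set $J_1$ of $n_j$ coordinates. Reflecting coordinates preserves the hypotheses, so we may assume that all the corresponding intervals are positive.

Write $b=b_j$ and $\delta=b_{j+1}=b/N$. For $i\in J_1$, let $s_i\ge0$ be the slope of $B_i$ on $[\delta,b]$. Then

$$
B_i(t)\le s_it\ \ (0\le t\le b),\qquad s_i\delta\le B_i(2\delta),\qquad n_jb\delta=3\rho^2,\qquad Kb^2\le\rho^2.\tag{8}
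$$

We use the following standard fact twice: at a vertex of a box intersected with at most $K$ hyperplanes, all but at most $K$ coordinates are at their bounds.

First, choose a vertex $v$ of the polytope of vectors in $U$ that are supported on $J_1$ and satisfy $|v_i|\le2\delta$. The set $J_2=\{i:|v_i|=2\delta\}$ has at least $n_j-K>0$ elements. Replacing $v$ by $-v$ if necessary, assume $B(v)\ge B(-v)$.

Second, choose a vertex $a$ of the polytope of vectors in $U$ that are supported on $J_2$ and satisfy

$$
-\delta\le a_i\le b,\qquad\sum_{i\in J_2}a_i=0,\qquad\sum_{i\in J_2}s_ia_i=0.
$$

This polytope contains $0$. At most $K$ terms in the following sum are nonzero, and each is at most $b^2$:

$$
|J_2|b\delta-\|a\|^2=\sum_{i\in J_2}(a_i+\delta)(b-a_i)\le Kb^2.
$$

By (8), $\|a\|^2\ge3\rho^2-Kb\delta-Kb^2\ge\rho^2$.

The positive and negative parts of $a$ satisfy $\sum s_ia_i^+=\sum s_ia_i^-\le\delta\sum s_i$, with sums over $J_2$. Using (8) again,

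$$
B(a)\le\sum_{i\in J_2}\big(s_i\delta+B_i(-\delta)\big)\le\sum_{i\in J_2}\big(B_i(2\delta)+B_i(-2\delta)\big)\le B(v)+B(-v)\le B(2v).
$$

Moreover, $0<\|2v\|^2\le16\delta^2n_j=48\rho^2/N$. Shrink $a$ to length $\rho$, and stretch $2v$ to length $7\rho/\sqrt N$. Both changes preserve the inequality. ∎

**Lemma 5.** *Let $B$ be a normalized $m$-piece function on $\mathbb R^{2S}$, and let $U\subset\mathbb R^{2S}$ be a subspace of codimension at most $N$. Let $H$ be convex and continuous on $[0,1]$, and define*

$$
h(v)=\min_{0\le\lambda\le1}\{H(\lambda)+B(\lambda v)\}.
$$

*There are $a,w\in U$ with disjoint supports such that $\|a\|=1$, $\|w\|=\tau$, and $h(a)\le h(w/2)$.*

*Proof.* The function $h$ is continuous. Let $a$ minimize it over the nonempty compact set $\mathcal A$ of unit vectors in $U$ with at most $S$ nonzero coordinates. Choose $S$ coordinates outside the support of $a$, and let $U'$ consist of the vectors of $U$ supported on them. Its codimension within these coordinates is at most $N$.

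By compactness, it suffices to find, for each $\gamma<h(a)$, a vector $w\in U'$ of length $\tau$ with $h(w/2)\ge\gamma$.

Put $\Delta=\gamma-H$. This function is concave and continuous, and $\Delta(0)<0$ because $h(a)\le H(0)$. By the choice of $a$,

$$
B(\lambda a')\ge\Delta(\lambda)\qquad(a'\in\mathcal A,\ 0\le\lambda\le1).\tag{9}
$$

We need $B(\lambda w/2)\ge\Delta(\lambda)$ for all $\lambda\in[0,1]$. If $\Delta\le0$ everywhere, any $w\in U'$ of length $\tau$ will do.

Otherwise, $\Delta(\lambda)/\lambda$ attains a maximum $\pi>0$ at some $\lambda^*\in(0,1]$. By the intermediate value theorem, there is $\lambda_1\in(0,\lambda^*)$ with $\Delta(\lambda_1)=\pi\lambda_1/2$. The concave function $\Delta(\lambda)-\pi\lambda$ is maximal at $\lambda^*$, so it is nondecreasing on $[0,\lambda^*]$. It follows that

$$
\Delta(\lambda)\le\pi(\lambda-\lambda_1/2)\le0\qquad(0\le\lambda\le\lambda_1/2).
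$$

The required inequality is therefore automatic on this range.

Apply Lemma 4 to $U'$ with $\rho=\lambda_1$. Together with (9), it gives $w'\in U'$ of length $7\lambda_1/\sqrt N$ with $B(w')\ge\Delta(\lambda_1)=\pi\lambda_1/2$. Set $w=4w'/\lambda_1$, which has length $\tau$. For $\lambda\ge\lambda_1/2$,

$$
B(\lambda w/2)=B\Big(\frac{2\lambda}{\lambda_1}w'\Big)\ge\frac{2\lambda}{\lambda_1}B(w')\ge\pi\lambda\ge\Delta(\lambda).\qquad∎
$$

**Lemma 6.** *Let $a_0,\dots,a_N,w_1,\dots,w_N$ be mutually orthogonal, with $\|a_t\|=1$ and $\|w_t\|=\tau$. Let $\nu_0=1$ and $\nu_1,\dots,\nu_N\in[1/2,1]$. Put $\zeta_t=w_1+\dots+w_t$, with $\zeta_0=0$, and*

$$
p_0=a_0,\qquad p_t=\zeta_{t-1}+(1-\nu_t)w_t+\nu_ta_t\ \ (1\le t\le N),\qquad p_{N+1}=\zeta_N.\tag{10}
$$

*These points are at mutual distance at most $29$. For $0\le t\le N$ there is an affine function $L_t$, determined by the data with index at most $t$, such that $\|\nabla L_t\|^2\le10\sqrt N$ and*

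$$
L_t(p_s)=1\ \ (s\le t),\qquad L_t(p_s)=0\ \ (s>t).\tag{11}
$$

*Proof.* The squared distances are at most $N\tau^2+2=786<29^2$.

The function $A_j(x)=\langle a_j,x\rangle/\nu_j$ equals $1$ at $p_j$ and $0$ at the other points. For $j\ge1$, the function

$$
\chi_j(x)=1-\langle w_j,x\rangle/\tau^2+(1-\nu_j)A_j(x)
$$

equals $1$ at $p_s$ for $s\le j$, and $0$ at $p_s$ for $s>j$.

Let $M=\lceil\sqrt N\rceil$. For $t<M$, take $L_t=A_0+\dots+A_t$. For $t\ge M$, take

$$
L_t=\frac1M\sum_{j=t-M+1}^t\big(\chi_j+A_{j+1}+\dots+A_t\big).
$$

Both choices satisfy (11). The gradient has at most $M$ components along the vectors $a_j$, each of length at most $2$. It has at most $M$ components along the vectors $w_j$, each of length $1/(M\tau)$. Thus $\|\nabla L_t\|^2\le4M+1/(M\tau^2)\le5M\le10\sqrt N$. ∎

**Proof of Theorem 2.** Rescaling variables and costs preserves the class of methods, so we may take $D=29$ and $G=\sqrt{10}\,N^{1/4}$. By appending dummy calls, we may assume that exactly $N$ subproblems are solved.

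Since $n\ge1+2SN$, we can reserve one coordinate for a unit vector $a_0$, together with $N$ further disjoint blocks of $2S$ coordinates. We start the method at $p_0=a_0$ and construct the points (10) as it runs, with $a_t$ and $w_t$ supported in block $t$. Write $X_t=\operatorname{conv}\{p_0,\dots,p_t\}$.

*Answering subproblem $t$.* Let $\Phi$ be the submitted function, and let $q_1,\dots,q_{t-1}$ be the subgradients returned for the earlier subproblems. Choose $\xi\in\partial\Phi(0)$. On block $t$, define the normalized function

$$
B(v)=\Phi(v)-\Phi(0)-\langle\xi,v\rangle.
$$

Let $U$ consist of the vectors supported in block $t$ that are orthogonal to $\xi,q_1,\dots,q_{t-1}$. Its codimension in the block is at most $N$. By separability,

$$
\Phi(y+v)=\Phi(y)+B(v)\quad\text{if }v\in U\text{ and }y\text{ vanishes on block }t.\tag{12}
$$

Put

$$
H(\lambda)=\min_{p\in X_{t-1}}\Phi\big((1-\lambda)p+\lambda\zeta_{t-1}\big).
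$$

This function is continuous. It is convex because the pairs $((1-\lambda)p+\lambda\zeta_{t-1},\lambda)$ form a convex set. Take $a_t$ and $w_t$ from Lemma 5, and let

$$
Y=\operatorname{conv}\big(X_{t-1}\cup\{\zeta_{t-1}+a_t,\ \zeta_{t-1}+w_t\}\big).
$$

Every point of $Y$ has the form

$$
x=(1-\lambda)p+\lambda\zeta_{t-1}+\mu w_t+\nu a_t,\qquad p\in X_{t-1},\quad\mu,\nu\ge0,\quad\lambda=\mu+\nu\le1.
$$

If $\mu>\nu$, then (12) and the disjointness of the supports give

$$
\Phi(x)\ge H(\lambda)+B(\mu w_t)\ge H(\lambda)+B(\lambda w_t/2)\ge h(w_t/2)\ge h(a_t).
$$

The value $h(a_t)$ is attained by $\Phi$ at a point of $Y$ with $\mu=0$. Hence $\Phi$ has a minimizer $x$ over $Y$ with $\mu\le\nu$. Set $\nu_t=\nu/\lambda$, or $\nu_t=1$ if $\lambda=0$. Then $\nu_t\in[1/2,1]$ and $x\in X_t$.

Return $x$ together with a vector $q_t\in\partial\Phi(x)$ satisfying

$$
\langle q_t,u-x\rangle\ge0\quad\text{for all }u\in Y.
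$$

The set $Y$ contains $p_0,\dots,p_t$ and $\zeta_t$. Every later point $p_s$ differs from $\zeta_t$ by a vector orthogonal to $q_t$. The answer therefore satisfies (2) for every set $X_s$ with $t\le s\le N+1$.

*Answering recourse evaluations.* After exactly $t$ subproblems, answer each evaluation with the value $1$ and the subgradient $\nabla L_t$.

Put $f_s=\max_{0\le j\le s}L_j$. By (11), for $t\le s\le N$ we have $f_s=L_t=1$ on $X_t$, while $f_s\ge L_t$ everywhere. The answer is thus valid for every such $f_s$, provided the submitted point lies in $X_t$.

This proviso holds by induction over the calls. After $t$ subproblems, the entire history is a valid history for the instance $(X_t,f_t)$, which satisfies (A1)–(A3) by Lemma 6. The method must remain feasible on that instance, so any point it submits lies in $X_t$. For the same reason, its output $\hat x$ lies in $X_N$.

*The final instance.* Take $X=X_{N+1}$, $c=0$, and the linear recourse function

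$$
Q(x)=\min\{y:\ y\ge L_t(x),\ 0\le t\le N\}=f_N(x).
$$

All answers are valid for this instance, and (A1)–(A3) hold. By (11), $f(\hat x)=1$ and $f(p_{N+1})=0$. Since $GD=29\sqrt{10}\,N^{1/4}<100N^{1/4}$,

$$
f(\hat x)-f^*\ge1>\frac{GD}{100\,N^{1/4}}.\qquad∎
$$
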